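# Efficiency Bound and Dimension Threshold for Quadratic Inference Function Models with Nearly Separable Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quadratic inference functions (QIF) fit a longitudinal linear model through the moment conditions generated by a few basis matrices. We determine what these conditions can deliver when $p/n\to\kappa>0$, where $p$ counts covariates and $n$ counts subjects. The number of visits is fixed, and no sparsity is assumed. For Gaussian data near a separable design with exogenous errors, the local minimax variance of a standardized contrast, over all estimators, solves $v=\mathcal V(R+\kappa vC)$. Here $\mathcal V$ is the classical QIF variance, $R$ is the error covariance, and $C$ is the correlation of the covariates across visits. In this setting, uniform root-$n$ estimation is possible exactly when $\kappa<1/\mathcal V(C)$. Below this threshold a corrected estimating equation attains the bound, and smooth thresholding selects coefficients larger than a constant multiple of $\sqrt{\log n/n}$. Strictly above it, every estimator and every selector loses a power of $n$. When the correction is computed from known design moments, the root-$n$ rate extends to non-Gaussian and nonseparable designs under moment and stability conditions.

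## KEYWORDS

Variable Selection; Longitudinal Data; Quadratic Inference Functions; Proportional Asymptotics; Efficiency Bound

## 1. Introduction

Generalized estimating equations (GEE; Liang and Zeger [1]) account for dependence within a subject through a working covariance. Qu *et al.* [2] expanded its inverse in basis matrices and combined the resulting scores by the generalized method of moments (Hansen [3]). In fixed dimension, their QIF estimator uses these moment conditions as efficiently as any estimator can (Chamberlain [4]). The basis is also an assumption about the data. With time-dependent covariates, a correct marginal mean justifies only diagonal matrices (Pepe and Anderson [5]), and each further matrix restricts the dependence between errors and covariates at other visits (Lai and Small [6]).

Tian and Xue [7] combined QIF with the smooth-threshold equations of Ueki [8], and stated an oracle property for $p^3/n\to0$. Cho and Qu [9] also let the dimension grow slowly. Wang *et al.* [10], Fang *et al.* [11], and Zhou and Zhang [12] allow many more covariates under sparsity. In these results the limiting variance keeps its classical form.

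Without sparsity, proportional dimension changes the problem. For independent observations, El Karoui *et al.* [13] and Donoho and Montanari [14] showed that estimation error acts on M-estimators as additional Gaussian noise. Kong and Valiant [15] studied the cost of an unknown design covariance, and Lu [16] obtained minimax rates for linear functionals. For time series, Mikusheva and Sølvsten [17] showed that feedback can make least squares inconsistent with many regressors. They removed the bias from finitely many feedback directions by an oblique projection. Mikusheva *et al.* [18] treated clustered data with general exclusion restrictions on the regressor of interest and many strictly exogenous controls, and optimized within a class of linear estimators. These two papers are the closest predecessors of our estimator.

We ask how many covariates a given QIF basis can support, and with what precision. To our knowledge, the bound of [3, 4] has had no counterpart for these models in proportional dimension. For an arbitrary basis and a fixed number of visits, we obtain three results.

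1. For Gaussian data near a separable design with exogenous errors, we find the exact local minimax variance and a feasible estimator that attains it.
2. In the same setting we find the critical value of $p/n$. It measures how well the basis approximates the inverse correlation of the *covariates*, and it does not involve the errors. Above it, estimation and selection both lose a power of $n$.
3. Under moment and stability conditions, the estimator with known correction is root-$n$ consistent for general designs, even when every covariate is subject to feedback.

The range covered can include $p>n$, where the empirical QIF weighting matrix is singular.

Section 2 presents the procedure and the theorems. Section 3 covers computation, Section 4 evaluates the bound in an example, and Section 5 discusses limitations. Proofs are in the **Appendix**.

## 2. Estimation and Variable Selection Procedure

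### 2.1. Model and Notation

There are $n$ independent and identically distributed subjects, each seen at $m$ visits, with $m$ fixed. The $m\times p$ matrix $X_i$ has rows $X_{ij}^T$, and $x_i\in\mathbb R^{mp}$ stacks $X_{i1},\dots,X_{im}$. Let $\mathcal M$ be the span of fixed, linearly independent $m\times m$ matrices $M_1,\dots,M_s$, which need not be symmetric. The model is

$$Y_i=X_i\beta+\varepsilon_i,\qquad E(X_i^TM\varepsilon_i)=0\quad\text{for all }M\in\mathcal M.\tag{2.1}$$

Fixed working variances are absorbed into the basis. Put $R=E\varepsilon_i\varepsilon_i^T$ and $A_0=\{j:\beta_j\ne0\}$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Positive constants $c,c_q,\dots$ do not depend on $n$ and may change between occurrences.

### 2.2. The QIF Variance and Its High-Dimensional Counterpart

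A design is *separable* if $\mathrm{Cov}(x_i)=C\otimes\Sigma$, with $C$ a positive definite correlation matrix. Assume that $\mathrm{tr}(MC)\neq0$ for some $M\in\mathcal M$, so that $\beta$ is identified. For positive definite $A$, define

$$\mathcal V(A)=\min\{\mathrm{tr}(W^TCWA):\ W\in\mathcal M,\ \mathrm{tr}(WC)=1\}.\tag{2.2}$$

Equivalently, $\mathcal V(A)=1/(h^T\Omega^{-1}h)$, where $h_k=\mathrm{tr}(M_kC)$ and $\Omega_{kl}=\mathrm{tr}(M_k^TCM_lA)$. For fixed $p$, a centered separable design and errors independent of it, the asymptotic covariance of the QIF estimator is $\mathcal V(R)\Sigma^{-1}$.

For positive definite $R$, define $m_*$ and $v=v(\kappa)$ by

$$m_*=1/\mathcal V(C),\qquad v=\mathcal V(R+\kappa vC).\tag{2.3}$$

The second equation says that $\mathcal V(R/v+\kappa C)=1$. As $v$ increases, the left side decreases continuously and strictly from $\infty$ to $\kappa/m_*$. So there is a unique solution when $\kappa<m_*$. We set $v(\kappa)=\infty$ otherwise.

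For $\kappa<m_*$, let $W_*$ be the minimizer in (2.2) at $A=R+\kappa vC$. Then (2.3) gives

$$\tau_*:=\kappa\,\mathrm{tr}(W_*^TCW_*C)<1,\qquad v=\frac{\mathrm{tr}(W_*^TCW_*R)}{1-\tau_*}.\tag{2.4}$$

Both $v$ and $W_*$ are continuous in $(\kappa,C,R)$ on this range.

### 2.3. Corrected Estimating Equations and Smooth Thresholding

For a general design and $W\in\mathcal M$, put

$$J=E(X_1^TWX_1),\qquad T_0=n^{-1}E(X_1J^{-1}X_1^T)W.$$

Given an approximation $T$ to the $m\times m$ matrix $T_0$, define $\hat\beta$ by the following linear system in $(\hat\beta,u_1,\dots,u_n)$:

$$(I-T)u_i=Y_i-X_i\hat\beta\quad(i\le n),\qquad \sum_{i=1}^nX_i^TWu_i=0.\tag{2.5}$$

The motivation is that $u_i$ imitates the residual from a fit that omits subject $i$. Related leave-out ideas appear in [18, 19] and in higher-order influence functions [20].

For a centered separable design with $\mathrm{tr}(WC)=1$, we have $T_0=(p/n)CW$. When the inverses exist, (2.5) with $T=T_0$ is then the GEE with working covariance

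$$W^{-1}-(p/n)C.$$

This matrix may be indefinite.

As in [7, 8], form the smooth-threshold weights $\hat\omega_j=\min(1,\lambda/|\hat\beta_j|^{1+\gamma})$ with $\lambda,\gamma>0$. We retain $\hat A=\{j:\hat\omega_j<1\}$ and refit (2.5) on $\hat A$. Write $t_n=\lambda^{1/(1+\gamma)}$.

### 2.4. Asymptotic Properties

Let $\Theta_{il}=X_iJ^{-1}X_l^TW$, and define two linear maps on $m\times m$ matrices:

$$\mathcal K(U)=n^{-1}E(\Theta_{12}U\Theta_{12}^T),\qquad \mathcal K'(U)=n^{-1}E(\Theta_{12}U\Theta_{21}).$$

The first theorem uses the following conditions.

**(C1).** $p=O(n)$. The matrices $W\in\mathcal M$ and $T$ are nonrandom, $\|W\|$ and $\|J^{-1}\|$ are bounded, and $T-T_0=O(n^{-4/5})$.

**(C2).** For every $q\ge1$, unit vector $u$ and matrix $B$,
$$\|\varepsilon_1\|_{L^q}+\|X_1u\|_{L^q}\le c_q,\qquad \|X_1BX_1^T-EX_1BX_1^T\|_{L^q}\le c_q\|B\|_F.$$

**(C3).** The spectral radius of $\mathcal K$ is at most a constant $\tau_0<1$.

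The design part of (C2) holds, for example, if $x_1$ is a bounded linear image of independent centered variables with uniformly bounded moments of each order. Subject to (2.1), the errors may depend on the covariates in any way.

**Theorem 1.** Assume (2.1) and (C1)–(C3), and let $a$ be a nonrandom unit vector.

1) With probability tending to one, (2.5) has a unique solution and $\max_j|\hat\beta_j-\beta_j|\le c\sqrt{\log n/n}$. Also, $a^T(\hat\beta-\beta)=O_p(n^{-1/2})$.

2) Suppose that $(x_1,\varepsilon_1)$ is centered Gaussian. Put $\eta=W^TX_1J^{-T}a$, $F=E\varepsilon_1\eta^T$ and
$$\sigma_n^2=\mathrm{tr}\{E(\eta\eta^T)\,(I-\mathcal K)^{-1}(R)\}+\mathrm{tr}\{F\,(I-\mathcal K')^{-1}(F)\}.$$
If $\liminf\sigma_n^2>0$, then $\sqrt n\,a^T(\hat\beta-\beta)/\sigma_n\xrightarrow{L}N(0,1)$.

For the optimality results, fix positive definite $C$ and $R$. Let $\Sigma=\Sigma_n$ have eigenvalues bounded away from zero and infinity. Let $\mathcal G_n(\delta)$ consist of the models (2.1), with arbitrary $\beta$, in which $(x_1,\varepsilon_1)$ is centered Gaussian and

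- $\mathrm{Cov}(\varepsilon_1)=R$ and $\|\mathrm{Cov}(x_1,\varepsilon_1)\|\le\delta$;
- $\mathrm{Cov}(x_1)-C\otimes\Sigma$ has norm at most $\delta$ and rank at most $n^{1/10}$.

In statements about this class, $p/n\to\kappa\in(0,\infty)$, and contrasts are standardized by $a^T\Sigma^{-1}a=1$. Infima run over all procedures, including those that know $C$, $\Sigma$ and $R$.

**Theorem 2 (efficiency bound).**

1) For every $\delta>0$,
$$\lim_{b\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\psi}\sup_{\mathcal G_n(\delta)}E\min\{n(\hat\psi-a^T\beta)^2,\ b\}\ \ge\ v(\kappa).$$

2) Let $\kappa<m_*$. There are $\delta_0,c>0$ with the following property. For $\delta\le\delta_0$ and every sequence of models in $\mathcal G_n(\delta)$, the feasible estimator of Section 3.1 satisfies
$$\sqrt n\,a^T(\hat\beta-\beta)/\sigma_n\xrightarrow{L}N(0,1)$$
for a nonrandom sequence $\sigma_n$ with $\limsup|\sigma_n^2-v(\kappa)|\le c\delta$.

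Thus $v(\kappa)$ is the exact local minimax variance as $\delta\downarrow0$.

**Theorem 3 (dimension threshold).** Fix $\delta>0$. If $\kappa\ge m_*$, then for every constant $b>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\sup_{\mathcal G_n(\delta)}P\big(\sqrt n\,|\hat\psi-a^T\beta|\ge b\big)\ge\tfrac12.$$
If $\kappa>m_*$, this also holds with $b=n^c$ for some $c>0$.

**Theorem 4 (variable selection).**

1) Suppose that $t_n\ge c\sqrt{\log n/n}$ for a sufficiently large $c$, and that $\min_{j\in A_0}|\beta_j|\ge2t_n$. Then $P(\hat A=A_0)\to1$ in the setting of Theorem 1 or of Theorem 2(2). In the latter setting, suppose also that $|A_0|/n\to\kappa_0\ge0$. Then the refit satisfies the conclusion of Theorem 2(2) for contrasts standardized in the true submodel, with $v(\kappa_0)$ in place of $v(\kappa)$.

2) Let $\kappa>m_*$ and $\delta>0$. For some $c>0$, every selector has maximal error probability at least $1/2-o(1)$ over the models in $\mathcal G_n(\delta)$ with $\min_{j\in A_0}|\beta_j|\ge n^{-1/2+c}$.

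**Remark.** Since $\mathcal V$ is superadditive, $v(\kappa)\ge\mathcal V(R)/(1-\kappa/m_*)$ for $\kappa<m_*$. No estimator therefore attains the classical QIF variance uniformly over $\mathcal G_n(\delta)$ when $\kappa>0$.

## 3. Computation

### 3.1. Algorithm

The following steps use none of $C$, $\Sigma$ and $R$. Problem (2.2) is always solved with $\hat C$ in place of $C$.

**Step 1.** Compute $\hat C=m\sum_iX_iX_i^T/\sum_i\|X_i\|_F^2$.

**Step 2.** Let $W_0$ be the minimizer in (2.2) at $A=\hat C$. Solve (2.5) on the first $n'=n-\lfloor\sqrt n\rfloor$ subjects, with $W=W_0$ and $T=(p/n')\hat CW_0$. Let $\tilde R$ be the average outer product of the residuals of the remaining subjects, and set
$$\hat R=\tilde R-(p/n)\,\mathrm{tr}(W_0^T\hat CW_0\tilde R)\,\hat C.$$

**Step 3.** Solve the scalar equation (2.3) at $(p/n,\hat C,\hat R)$, and let $\hat W$ be the corresponding minimizer. Solve (2.5) on all subjects with $W=\hat W$ and $T=(p/n)\hat C\hat W$. This gives $\hat\beta$.

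**Step 4.** Compute $\hat A$, and repeat Step 3 on these covariates with $|\hat A|$ in place of $p$.

As soon as they are computed, the entries of $\hat C$ and $\hat R$ are rounded to grids of mesh $n^{-4/5}$ and $n^{-1/5}$, respectively. Each grid has an independent, uniformly random offset. This version of Le Cam's discretization is part of the estimator that we analyze. If a step is undefined, the algorithm returns zero.

### 3.2. Choosing the Tuning Parameters

Selection depends on $(\lambda,\gamma)$ only through $t_n$. The choice $t_n=(\log n)/\sqrt n$ meets the condition on $t_n$ in Theorem 4 without knowledge of any constant.

### 3.3. Choosing the Basis Matrices

By (2.2), $m_*$ is the squared Frobenius norm of the projection of $I$ onto $C^{1/2}\mathcal MC^{1/2}$. Hence $m_*\le m$, with equality exactly when $C^{-1}\in\mathcal M$. The classical advice is to choose valid basis matrices that approximate $R^{-1}$. Equation (2.3) replaces this target by $(R+\kappa vC)^{-1}$.

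The model in [7] assumes $E(\varepsilon_{ij}\mid X_{ij})=0$. For centered Gaussian data, this is exactly (2.1) with $\mathcal M$ the diagonal matrices. Writing $\circ$ for the entrywise product, we get

$$m_*=\mathbf 1^T(C\circ C)^{-1}\mathbf 1.$$

For exchangeable $C$ with correlation $\rho$, this is $m/\{1+(m-1)\rho^2\}$. When $\rho\ne0$ it stays below $\rho^{-2}$, however many visits are made.

## 4. A Worked Example

Take $m=5$, and let $C$ and $R$ be exchangeable correlation matrices with parameters $0.5$ and $0.7$. For the diagonal basis, symmetry gives $W_*=I/5$ and $v=2.4/(5-2\kappa)$. The exchangeable basis contains $(R+\kappa vC)^{-1}$, so there $1/v=\mathrm{tr}\{C(R+\kappa vC)^{-1}\}$. **Table 1** evaluates these formulas; it is not a simulation.

**Table 1. The bound $v(\kappa)$.**

| Valid basis | $m_*$ | $\kappa=0$ | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | $\kappa=4$ |
|---|---|---|---|---|---|---|
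| Diagonal | 2.5 | 0.48 | 0.80 | 2.40 | ∞ | ∞ |
| Exchangeable | 5 | 0.13 | 0.17 | 0.23 | 0.35 | 0.72 |

At $\kappa=3$ there are $5n$ observations on $3n$ covariates, and the pooled design has full rank. Even so, a correct marginal mean does not permit uniform root-$n$ estimation.

## 5. Discussion

Near separable Gaussian designs with exogenous errors, equation (2.3) gives both the precision available from a QIF basis and the largest dimension that the basis supports. We have not determined the exact rate above the threshold, or the efficiency bound at nonseparable designs or under strong feedback. Theorem 1 covers the last two settings when (C1)–(C3) hold, but it needs the matrix $T_0$, which we estimate only within $\mathcal G_n(\delta)$.

## Appendix. Proof of Theorems

Auxiliary notation is local to the proof of each theorem. "With high probability" means with probability at least $1-n^{-r}$ for every fixed $r$ and all large $n$.

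### Proof of Theorem 1

We replace population moments by subjects, one at a time, so that the inverse matrix is nearly a martingale. This is a discrete relative of the method of characteristics for random matrices [21].

Let $Z,Z_1,\dots,Z_n$ be independent and identically distributed $\ell\times d$ matrices, with $\ell$ fixed and $d=O(n)$. Put $\mathcal A(B)=EZBZ^T$ and $\mathcal A^*(U)=EZ^TUZ$. Assume that, for every $q$,
$$\|Zu\|_{L^q}\le c_q|u|,\qquad\|ZBZ^T-\mathcal A(B)\|_{L^q}\le c_q\|B\|_F.$$
The first bound implies $\|ZBZ^T\|_{L^q}\le c_q\|B\|_*$ and $\|\mathcal A^*(U)\|\le c\|U\|$.

Let $P$ and $G_0$ be symmetric orthogonal matrices of orders $\ell$ and $d$. Put $\Lambda=\mathcal A^*(P)$ and $\mathcal P(U)=PUP$. Let $V=P-\mathcal A(G_0)/n+O(n^{-4/5})$ be symmetric and nonrandom. With $Z_{1:t}$ denoting the stacked matrices, let $G_t$ be the upper left $d\times d$ block of the inverse of
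$$\mathcal B_t=\begin{pmatrix}G_0-t\Lambda/n&Z_{1:t}^T/\sqrt n\\ Z_{1:t}/\sqrt n&-I_t\otimes V\end{pmatrix}.$$
Finally, put $L_t(B)=\mathcal A(G_tBG_t)$ and $K_t=n^{-1}L_t\mathcal A^*$.

**Lemma 1.** Suppose that $K_0\mathcal P$ has spectral radius at most $\tau_0<1$. For unit vectors $a,b$, put $\xi=\sqrt n\,a^T(G_n-G_0)b$.

(a) With high probability, $\mathcal B_n$ is invertible and $L_n(bb^T)=(I-K_0\mathcal P)^{-1}L_0(bb^T)+O(n^{-2/5})$.

(b) $\xi=O_p(1)$. For each $r$ and large $n$, $P(|\xi|>c_r\sqrt{\log n})\le n^{-r}$, uniformly in $a,b$.

(c) Let $Z$ be centered Gaussian, let $\Psi=\mathcal P(I-K_0\mathcal P)^{-1}$, and put
$$\sigma_n^2=\mathrm{tr}\{L_0(aa^T)\,\Psi L_0(bb^T)\}+\mathrm{tr}\{L_0(ba^T)\,\Psi L_0(ba^T)\}.$$
If $\liminf\sigma_n^2>0$, then $\xi/\sigma_n\xrightarrow{L}N(0,1)$.

*Proof.* **Step 1: a stopped recursion.** Write $G=G_t$ and $Z=Z_{t+1}$, and set
$$\tilde G=(I-G\Lambda/n)^{-1}G,\qquad\Delta=V+Z\tilde GZ^T/n-P.$$
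Let $\hat P=(P+\Delta)^{-1}$ if $\|\Delta\|\le1/2$, and $\hat P=P$ otherwise. We now define the process by
$$G_{t+1}-G_t=\Gamma=\Gamma_2-\Gamma_1,\qquad\Gamma_1=n^{-1}\tilde GZ^T\hat PZ\tilde G,\qquad\Gamma_2=\tilde G-G=n^{-1}\tilde G\Lambda G.$$

Put $D_t=\mathcal A(G_t-G_0)/n$. Let $\nu$ be the smaller of $n$ and the first time at which one of the following fails:
$$\|D_t\|\le n^{-3/4},\qquad n^{-1}\|G_t\|_F^2+|G_ta|^2+|G_tb|^2\le H,\qquad\|G_t\|\le n^{1/1000}.\tag{A.1}$$
The constant $H$ is chosen in Step 3, and other constants may depend on it. By block inversion, up to time $\nu$ the matrix $\mathcal B_t$ is invertible and the two definitions of $G_t$ agree, provided that every earlier $\Delta$ has norm at most $1/2$.

Let $E_t$ denote expectation given $Z_1,\dots,Z_t$. On $\{t<\nu\}$, write $O^*(x)$ for a quantity whose conditional $L^q$ norm is at most $c_qn^{1/100}x$ for every $q$.

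Since $\|\Gamma_2\|_*=O(1)$,
$$\Delta=D_t+\Xi+O(n^{-4/5}),\qquad\Xi=\{Z\tilde GZ^T-\mathcal A(\tilde G)\}/n,$$
with a predictable remainder. So the conditional $L^q$ norms of $\Delta$ are $O(n^{-1/2})$, and with high probability $\|\Delta\|\le1/2$ at every step before $\nu$. Also $\hat P-P=-P\Delta P+O(\|\Delta\|^2)$, which gives
$$\|E_t(\hat P-P)\|\le c(\|D_t\|+n^{-4/5}).$$

For predictable $B$, put $\tilde B=\tilde GB\tilde G$. Then
$$\mathrm{tr}(B\Gamma)=-\frac1n\mathrm{tr}[P\{Z\tilde BZ^T-\mathcal A(\tilde B)\}]-\frac1n\mathrm{tr}[(\hat P-P)Z\tilde BZ^T]+O^*(n^{-2}\|B\|_*).\tag{A.2}$$
In particular,
$$\mathrm{tr}(B\Gamma)=O^*(n^{-1}\|B\|_*),\qquad E_t\,\mathrm{tr}(B\Gamma)=O^*(n^{-3/2}\|B\|_*).\tag{A.3}$$

**Step 2: the first bound in (A.1).** Each entry of $D_t$ equals $\mathrm{tr}\{B(G_t-G_0)\}$ for a nonrandom $B$ with $\|B\|=O(1/n)$. For such $B$, we have $\|\tilde B\|_*=O(1)$ and $\|\tilde B\|_F=O^*(n^{-1/2})$. By (A.2), the increments are $O^*(n^{-3/2})$, and their conditional means are at most $c(\|D_t\|+n^{-4/5})/n$ in absolute value. Burkholder's inequality [22] and Gronwall's inequality give $\max_{t\le\nu}\|D_t\|=O(n^{-4/5})$ with high probability.

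**Step 3: the second bound.** Let $B,B'$ be nonrandom with $\|B\|_*+\|B'\|=O(1)$, and put $\phi_t=\mathrm{tr}(G_tBG_tB')$. In its increment, the terms linear in $\Gamma$ are covered by (A.3). The quadratic terms containing $\Gamma_2$ are $O^*(n^{-2})$. The remaining term is
$$n^{-2}\mathrm{tr}(\hat PZ\tilde BZ^T\hat PZ\tilde B'Z^T)=n^{-1}\mathrm{tr}\{PZGBGZ^TP\,L_t(B'/n)\}+O^*(n^{-3/2}).$$
By Burkholder's inequality, with high probability and for all $t\le\nu$,
$$\phi_t=\phi_0+\frac1n\sum_{j<t}\mathrm{tr}\{\mathcal PL_j(B)\;L_j(B'/n)\}+O(n^{-2/5}).\tag{A.4}$$

The map $K_j$ is symmetric for the pairing $\mathrm{tr}(UU')$. Taking $B'=\mathcal A^*(U)$, with $U$ ranging over a basis, gives
$$L_t(B)=L_0(B)+n^{-1}\sum_{j<t}K_j\mathcal PL_j(B)+O(n^{-2/5}).$$
Taking also $B=\mathcal A^*(U')/n$ gives $K_t=K_0+n^{-1}\sum_{j<t}K_j\mathcal PK_j+O(n^{-2/5})$.

The differential equation $\dot K=K\mathcal PK$ has the solution $(I-xK_0\mathcal P)^{-1}K_0$. This inverse is bounded on $0\le x\le1$, independently of $H$, because $K_0\mathcal P$ has fixed dimension, bounded norm and spectral radius at most $\tau_0$. Since $\|K_j\|\le cH$ before $\nu$, Gronwall's inequality yields
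$$L_t(B)=\{I-(t/n)K_0\mathcal P\}^{-1}L_0(B)+O(n^{-2/5}),\qquad t\le\nu.\tag{A.5}$$

Insert this in (A.4), with $B'=I$ and $B=I/n$, $aa^T$, $bb^T$. The middle quantity in (A.1) is then at most $H_0+o(1)$, where $H_0$ does not depend on $H$. Choose $H=H_0+1$.

**Step 4: the third bound.** Fix $k\ge2$, put $\psi_t=\mathrm{tr}\,G_t^{2k}$, and expand $\mathrm{tr}(G+\Gamma_2-\Gamma_1)^{2k}$. By (A.3), the part linear in $\Gamma$ has conditional mean at most $c(1+\psi_t/n)$. The same bound holds for products with at least two factors $\Gamma_2$ and no factor $\Gamma_1$.

Every other term, apart from $\psi_t$, has the form
$$\pm\,\mathrm{tr}\prod_i\big(n^{-1}\hat PZ\tilde GS_i\tilde GZ^T\big).$$
Here $S_i$ is a product of $k_i$ factors $G$ and some factors $\Gamma_2$, and $\sum_ik_i\le2k-2$. Hölder's inequality, for expectations and for Schatten norms, bounds its conditional mean by $c\prod_in^{-1}\mathrm{tr}|G|^{k_i+2}$. Interpolation between the exponents $2$ and $2k$ gives
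$$n^{-1}\mathrm{tr}|G|^{k_i+2}\le H(\psi_t/n)^{k_i/(2k-2)}.$$

Hence $E_t\psi_{t+1}\le\psi_t+c(1+\psi_t/n)$, and $E\psi_\nu\le c_kn$. As $k$ is arbitrary, $\|G_\nu\|\le n^{1/1000}$ with high probability. All of (A.1) therefore holds at time $\nu$, so $\nu=n$ with high probability. With (A.5), this proves (a).

**Step 5: fluctuations.** Take $B=ba^T$ in (A.2), so that $\|\tilde B\|_*=O(1)$. The first term is a martingale difference with conditional $L^q$ norms $O(n^{-1})$. The rest has conditional $L^q$ norms $O(n^{-3/2})$. Its predictable sum is thus $O(n^{-1/2})$, and its martingale sum is $O(n^{-3/4})$ with high probability. The second moment of the leading martingale gives $\xi=O_p(1)$. Truncating its increments at $n^{-3/4}$ and applying Freedman's inequality [23] gives the tail bound in (b).

If $Z$ is centered Gaussian, Isserlis' formula bounds the covariance between entries of $\Xi$ and $Z\tilde BZ^T$ by $c\|\tilde G\|\|\tilde B\|_*/n$. The predictable sum is then $O(n^{-3/4})$. By the same formula, $n^2$ times the conditional variance of the leading increment is
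$$\mathrm{tr}\{L_t(aa^T)\,\mathcal PL_t(bb^T)\}+\mathrm{tr}\{L_t(ba^T)\,\mathcal PL_t(ba^T)\}+o(1).$$
Use (A.5), the symmetry of $K_0$ and $\mathcal P$, and the identity $\int_0^1(I-xK_0\mathcal P)^{-2}dx=(I-K_0\mathcal P)^{-1}$. The average of this expression over $t$ is then $\sigma_n^2+o_p(1)$. The moment bounds give Lyapunov's condition, so the martingale central limit theorem [22] proves (c). ∎

To prove Theorem 1, take
$$Z_i=\begin{pmatrix}(W^TX_iJ^{-T},\,0)&0\\0&(X_i,\,\varepsilon_i)\end{pmatrix},\qquad V=\begin{pmatrix}0&I-T^T\\I-T&0\end{pmatrix}.$$
Let $P$ and $G_0$ exchange the two halves of $\mathbb R^{2m}$ and $\mathbb R^{2(p+1)}$, respectively. The assumptions on $Z$ and $V$ follow from (C1) and (C2).

We have $K_0\mathcal P(U)=n^{-1}E\Theta U\Theta^T$ with $\Theta=\mathrm{diag}(\Theta_{21}^T,\Theta_{12})$. On the blocks $(2,2)$, $(1,1)$ and $(2,1)$, this map acts as $\mathcal K$, the adjoint of $\mathcal K$, and $\mathcal K'$. It is completely positive, so the norm of each of its powers is attained at $I$, which is block diagonal. Its spectral radius is therefore that of $\mathcal K$, and Lemma 1 applies. In particular, $(I-\mathcal K')^{-1}$ is bounded.

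Let $e$ be the last coordinate vector of $\mathbb R^{p+1}$. By (2.1), $G_0-\Lambda$ has zero diagonal blocks and off-diagonal blocks $ee^T$. So $\mathcal B_n$ splits into two mutually transposed systems. One of them is (2.5), with one extra equation that fixes the coefficient of $\varepsilon_i$. Thus (2.5) is uniquely solvable when $\mathcal B_n$ is invertible, and
$$G_nb=(0;\ \beta-\hat\beta;\ 1)\qquad\text{for }b=(e;0).$$

Apply Lemma 1 to $(0;a;0)$ and $b$. Part (b), with a union bound over coordinates, gives assertion 1. Part (c) gives assertion 2. ∎

For later use, part (a) shows that a new subject $(X,Y)$ satisfies
$$E\{(Y-X\hat\beta)(Y-X\hat\beta)^T\mid\hat\beta\}=(I-\mathcal K)^{-1}(R)+O_p(n^{-2/5}).\tag{A.6}$$

### Proof of Theorem 2

**Attainment.** Condition (C2) holds on $\mathcal G_n(\delta)$. Let $W\in\mathcal M$ be bounded and nonrandom, with $\mathrm{tr}(WC)=1+O(n^{-4/5})$. Then $J-\mathrm{tr}(WC)\Sigma$ has norm $O(\delta)$ and rank $O(n^{1/10})$, so $J^{-1}$ is bounded for small $\delta$. A bounded perturbation of this rank changes $n^{-1}$ times the trace of a product of bounded matrices by $O(n^{-9/10})$. Therefore
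$$T_0=\tfrac pnCW+O(n^{-4/5}),\qquad\mathcal K(U)=\tfrac pn\mathrm{tr}(W^TCWU)\,C+O(n^{-4/5}\|U\|).\tag{A.7}$$
The spectral radius of $\mathcal K$ is $\kappa\,\mathrm{tr}(W^TCWC)+o(1)$.

Before rounding, $\hat C-C=O_p(n^{-9/10})$. Indeed, $EX_1X_1^T=C\,\mathrm{tr}\Sigma+O(n^{1/10})$, and the entries of $X_1X_1^T$ have variance $O(n)$. This error is of smaller order than the mesh. Because the offset is uniform, $\hat C$ and $C$ round to the same matrix with probability tending to one. Conditionally on the offsets, we may therefore treat $\hat C$ as nonrandom and equal to $C+O(n^{-4/5})$.

In Step 2 of the algorithm the spectral radius tends to $\kappa/m_*<1$. By (A.6) and (A.7), $\hat R-R=O_p(n^{-1/4})$ before rounding. So we may likewise treat the rounded $\hat R$ as nonrandom and equal to $R+o(1)$.

Then $\hat W\to W_*$, and Theorem 1 applies by (2.4) and (A.7). Its variance differs by $o(1)$ from the variance at $W_*$, which we take as $\sigma_n^2$. Here $E\eta\eta^T=W_*^TCW_*+O(\delta)$ and $F=O(\delta)$. Also $(I-\mathcal K)^{-1}(R)\to R+\kappa vC$. By (2.3), $\sigma_n^2=v+O(\delta)+o(1)$, which proves assertion 2.

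**Lower bound.** Multiply $X_i$ and $Y_i$ on the left by $C^{-1/2}$, and change coordinates in $\mathbb R^p$. This replaces $\mathcal M$ by $C^{1/2}\mathcal MC^{1/2}$ and $R$ by $C^{-1/2}RC^{-1/2}$. It preserves $v$ and $m_*$, and changes $\delta$ by a bounded factor. We may thus assume that $C=I$, $\Sigma=I$ and $a=e_1$.

We hide a perturbation of the design in a random subspace. Random subspaces and moment matching are established lower bound devices; see [15, 16]. The use of two posterior draws below is standard for spiked models [24].

Put $\theta=n^{-1/10}$, let $K=O(\log^2n)$, and let $\kappa_n=(p-1-K)/n$. Index $\mathbb R^{K+1}$ by $0,\dots,K$. Let $U=(e_1,U^\circ)$, where $U^\circ$ is a uniformly distributed orthonormal $K$-frame in $e_1^\perp$. Bold type denotes the Kronecker product with $I_m$, as in $\mathbf U=I_m\otimes U$. Let $P_0$ project $\mathbb R^m\otimes\mathbb R^{K+1}$ onto the $m$ coordinates with index $0$, and put $|g|_\theta=|g|+|P_0g|/\theta$.

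Let $B=(B_{jl})_{j,l\le m}$ be a symmetric matrix on this space with
$$P_0BP_0=0,\qquad\|P_0B\|=O(\theta),\qquad\|B\|\le\delta_1.$$
Given $U$, draw the $x_i$ independently from $N(0,I+\mathbf UB\mathbf U^T)$, and write $X$ for the whole design. Set
$$A=B(I+B)^{-1},\quad S=n^{-1}\sum_ix_ix_i^T,\quad\bar U=E(U\mid X),\quad Q=\bar U^T\bar U,\quad N=\bar{\mathbf U}^TS\bar{\mathbf U},$$
and $q(y)=y^T(EQ)y$. The matrix $Q$ is block diagonal with $Q_{00}=1$, and $q(y)\le|y|^2$.

**Lemma 2.** If $\delta_1$ is a sufficiently small constant, then
$$g^T(I-A)(EN)(I-A)g'=g^T(E\mathbf Q)g'+O(\theta^4|g|_\theta|g'|_\theta),\tag{A.8}$$
$$\kappa_nq(y)=\sum_{j,l}q(B_{jl}y)+O(\theta^4|y|^2)\qquad\text{whenever }y_0=0.\tag{A.9}$$

*Proof.* The event $\mathcal E=\{\|S\|\le c\}$ has probability at least $1-e^{-c'n}$, and $\|S\|$ has bounded moments. So its complement contributes negligibly to all expectations below.

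**Concentration.** The posterior density of $U$ is proportional to $\exp\{\frac n2\mathrm{tr}(A\mathbf U^TS\mathbf U)\}$. Lift it to $SO(p-1)$, whose Ricci curvature in the Frobenius metric is $(p-3)/4$. Along a unit-speed geodesic, the second derivative of the log density is at most $2nm\|A\|\|S\|$ in absolute value.

We use the Bakry–Émery criterion [25, Section 4.4]. If the Ricci curvature minus the Hessian of the log density is at least $\varrho>0$, then $Ee^{f-Ef}\le\exp\{\mathrm{Lip}(f)^2/(2\varrho)\}$. For small $\delta_1$, on $\mathcal E$, this gives
$$E\big(e^{f(U)-E(f\mid X)}\mid X\big)\le\exp\{c\,\mathrm{Lip}(f)^2/n\}.\tag{A.10}$$

**Size of the posterior mean.** We have $\|P_0A\|=O(\theta)$. Since $A=B-B(I+B)^{-1}B$, we also have $\|P_0AP_0\|=O(\theta^2)$.

In the posterior density, multiply the blocks $P_0A(I-P_0)$ and $(I-P_0)AP_0$ by $x\in[0,1]$. Inequality (A.10) holds for each $x$. At $x=0$, the mean of $U^\circ$ vanishes by sign symmetry. The derivative in $x$ of the exponent is linear in $U^\circ$, with Lipschitz constant $O(n\theta)$. By (A.10), its covariance with $u^TU^\circ y$ is $O(\theta)$ for unit vectors $u,y$. Integrating over $x$ gives $\|E(U^\circ\mid X)\|=O(\theta)$ on $\mathcal E$.

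It follows that $|\bar{\mathbf U}g|\le c\theta|g|_\theta$ and $\|\mathbf Q-P_0\|=O(\theta^2)$, and hence $|A\mathbf Qg|_\theta\le c\theta^2|g|_\theta$. Therefore, on $\mathcal E$,
$$|g^T\mathbf QANg'|\le c\theta^4|g|_\theta|g'|_\theta.\tag{A.11}$$
Write $\simeq$ for equality of bilinear forms up to an error of this size. Multiplication on either side by $A$ or $B$ preserves $\simeq$, because both are symmetric and bounded for $|\cdot|_\theta$.

**Integration by parts in the data.** Let $U'$ be a second posterior draw, so that $U$ and $U'$ are independent and identically distributed given $X$. Put $\Pi=I-UU^T$. Given $U$, the vector $\boldsymbol\Pi x_i$ is standard Gaussian on the range of $\boldsymbol\Pi$ and independent of $\mathbf U^Tx_i$. Moreover,
$$\partial(\bar{\mathbf U}g)/\partial x_i^T=E\{(\mathbf U'-\bar{\mathbf U})g\;x_i^T\mathbf U'A\mathbf U'^T\mid X\}.$$
Gaussian integration by parts gives the exact identity
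$$E\,\bar{\mathbf U}^T\boldsymbol\Pi S\mathbf U=E\,(\mathbf U'-\bar{\mathbf U})^T\boldsymbol\Pi\mathbf U'\,A\,\mathbf U'^TS\mathbf U.$$

By (A.10), applied entrywise, we may replace $\bar U^TU$, $\bar U^TU'$ and $U'^TU$ by $Q$. We may likewise replace $\bar{\mathbf U}^TS\mathbf U$ and $\mathbf U'^TS\mathbf U$ by $N$. The sample covariance $\mathbf U^TS\mathbf U$ may be replaced by $I+B$. Each error has moment norms $O(Kn^{-1/2})=o(\theta^4)$.

The left side becomes $EN-(E\mathbf Q)(I+B)$, and the right side becomes $E(I-\mathbf Q)AN$. By (A.11),
$$E\,\bar{\mathbf U}^T\boldsymbol\Pi S\mathbf U\simeq EN-(E\mathbf Q)(I+B)\simeq A\,EN.\tag{A.12}$$
Since $I-A=(I+B)^{-1}$, this proves (A.8).

**Integration by parts in the frame.** For $f\in\mathbb R^p$ and $y_0=0$, the field $U\mapsto\Pi fy^T$ is tangent to the manifold of frames. Its divergence is $-(p-1-K)f^TUy$. Indeed, rotations within the frame leave the field unchanged. Moving column $k\ge1$ in any of the $p-1-K$ orthogonal directions contributes $-(f^TUe_k)y_k$.

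Integrating by parts against the posterior gives
$$\kappa_nf^T\bar Uy=\sum_{l=1}^m(e_l\otimes f)^TE(\boldsymbol\Pi S\mathbf U\mid X)\,A(e_l\otimes y).$$
Take $f=\bar Uy$ and average over $X$. By (A.12) and (A.8),
$$(E\,\bar{\mathbf U}^T\boldsymbol\Pi S\mathbf U)A\simeq A(EN)A\simeq B(E\mathbf Q)B,$$
which proves (A.9). ∎

**Lemma 3.** Let $\Phi,D$ be fixed $m\times m$ matrices such that $\Phi-D-I$ is orthogonal to $\mathcal M$ in the Frobenius inner product and $\tau:=\|D\|_F^2/\kappa<1$. Fix $\delta>0$ and $\beta^*$. For large $n$ there are priors $\pi_t$ on $\mathcal G_n(\delta)$, indexed by $|t|\le n^{1/100}$, with the following properties.

(a) Under $\pi_t$, $\beta_1=\beta_1^*+t/\sqrt n$ and $|\beta-\beta^*|\le n^{-1/3}$.

(b) Uniformly in $t$, the law of the data under $\pi_t$ is within $o(1)$ in total variation of a law $\mathbb Q_t$. Under $\mathbb Q_t$, the distribution of $X$ does not depend on $t$, and $Y\mid X\sim N(X\beta^*+t\bar\mu(X),\,I_n\otimes R)$.

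(c) For some $c>0$, the Fisher information $\mathcal I_n=E\bar\mu^T(I_n\otimes R^{-1})\bar\mu$ satisfies
$$\mathcal I_n\le(1+o(1))\frac{\mathrm{tr}(\Phi R^{-1}\Phi^T)}{1-\tau}+O(n^{-c}).$$

*Proof.* By translation, take $\beta^*=0$. We construct a small symmetric $B$ and a vector $z$ on which $B_{jl}$ acts almost as the scalar $D_{jl}$, as measured by $q$.

**Extrapolation.** Let $D_+$ and $D_-$ be the symmetric and antisymmetric parts of $D$. The matrix $D(x,y)=xD_++\mathrm iyD_-$ is Hermitian for real $x,y$, and $D(1,-\mathrm i)=D$.

For a small $\rho>0$ and an integer $k$, take the $(2k+1)^2$ nodes $\zeta=(\rho j/k,\rho l/k)$ with $|j|,|l|\le k$. Truncate the tensor-product Lagrange polynomial of node $\zeta$ to total degree at most $k$, and let $\omega_\zeta$ be its value at $(1,-\mathrm i)$. If $f$ is a homogeneous polynomial of degree $r$, then
$$\sum_\zeta\omega_\zeta f(\zeta)=\begin{cases}f(1,-\mathrm i),&r\le k,\\0,&k<r\le2k.\end{cases}\tag{A.13}$$
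Each univariate Lagrange polynomial on the nodes $j/k$ has absolute coefficient sum at most $2^{2k}k^{2k}/(k!)^2\le(2e)^{2k}$. Hence $\sum_\zeta|\omega_\zeta|\le(c_1/\rho)^k$ for an absolute constant $c_1\ge1$.

Identify the complex functions on the nodes with $\mathbb R^K$, where $K=2(2k+1)^2$, using the real part of the usual inner product. Let $B^\circ_{jl}$ be multiplication by $D(\zeta)_{jl}$. Then $B^\circ=(B^\circ_{jl})$ is symmetric and has norm at most $\rho\|D\|_F$. Let $h$ be the constant function $1/(2k+1)$, which is a unit vector, and let $z^\circ=(2k+1)\omega$.

For a word $w$ of index pairs, including the empty word, let $B^\circ_w$ and $D_w$ be the corresponding products of the $B^\circ_{jl}$ and of the $D_{jl}$. Define
$$\mathcal N(y)=\sum_w\kappa_n^{-|w|}(h^TB^\circ_wy)^2,\qquad\tau_n=\|D\|_F^2/\kappa_n\to\tau.$$

By (A.13), $h^TB_w^\circ z^\circ$ equals $D_w$ for $|w|\le k$ and vanishes for $k<|w|\le2k$. By Minkowski's inequality, the longer words contribute at most $(c_1/\rho)^{2k}\sum_{r>2k}\rho^{2r}$ to $\mathcal N(z^\circ)$. This is at most $4^{-k}$ when $\rho\le1/(2c_1)$. Consequently
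$$\mathcal N(z^\circ)\le\frac1{1-\tau_n}+4^{-k},\qquad\mathcal N(B^\circ_{jl}z^\circ-D_{jl}z^\circ)\le c(\tau_n^k+4^{-k}).\tag{A.14}$$
In the second bound, all terms with $|w|<k$ cancel.

**The design.** Put
$$B_{jl}=\begin{pmatrix}0&\theta D_{jl}h^T\\ \theta D_{lj}h&B_{jl}^\circ\end{pmatrix},\qquad z=\begin{pmatrix}\theta\\z^\circ\end{pmatrix},\qquad y_{jl}=B_{jl}z-D_{jl}z.$$
Fix $\rho$ so small that, for large $n$, $\|B\|\le\min(\delta,\delta_1)$ and $m\|B\|^2\le\kappa_n/2$. Then take $k=\lfloor c_0\log n\rfloor$, with $c_0>0$ so small that $|z|\le n^{1/100}$. The design perturbation has rank $O(\log^2n)$.

Identify $y\in\mathbb R^K$ with $(0;y)$. Equation (A.9) reads
$$q(y)=\theta^2\tau_n(h^Ty)^2+\kappa_n^{-1}\sum_{j,l}q(B_{jl}^\circ y)+O(\theta^4|y|^2).$$
Since $\kappa_n^{-1}\sum_{j,l}|B^\circ_{jl}y|^2\le|y|^2/2$, iteration gives $q(y)=\theta^2\tau_n\mathcal N(y)+O(\theta^4|y|^2)$.

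Now $y_{jl}=(0;\ B^\circ_{jl}z^\circ-D_{jl}z^\circ+\theta^2D_{lj}h)$. So (A.14) yields, for some $c>0$,
$$q(z)\le\theta^2\{(1-\tau_n)^{-1}+O(n^{-c})\},\qquad q(y_{jl})=O(\theta^2n^{-c}).\tag{A.15}$$

**The response.** For $l\le m$, let $g_l$ have blocks $\Phi_{jl}z+y_{jl}$, $j\le m$. With $\alpha=t/(\theta\sqrt n)$, set
$$\beta=\alpha Uz,\qquad Y_{il}=\alpha\,x_i^T\mathbf U(I-A)g_l+\xi_{il},$$
where the $\xi_i$ are independent centered Gaussian vectors, independent of $(U,X)$. Both $|\alpha z|$ and $|\alpha g_l|$ are $o(n^{-1/3})$. This gives (a).

Given $U$, we have $\mathrm{Cov}(x_i,Y_{il})=\alpha\mathbf Ug_l$. The errors $\varepsilon_i=Y_i-X_i\beta$ therefore satisfy
$$\mathrm{Cov}(X_{ij},\varepsilon_{il})=\alpha(\Phi-D-I)_{jl}\,Uz.$$
So (2.1) holds exactly. The covariance of $\varepsilon_i-\xi_i$ is $O(n^{-2/3})$ and does not depend on $U$. Choose $\mathrm{Cov}(\xi_i)$ so that $\mathrm{Cov}(\varepsilon_i)=R$. Every $U$ now gives a model in $\mathcal G_n(\delta)$, and this defines $\pi_t$.

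Replacing $\mathrm{Cov}(\xi_i)$ by $R$ costs $O(n^{1/2-2/3})$ in total variation. After this replacement, write $Y=t\mu(U)+\xi$ and $\bar\mu=\mu(\bar U)$. On $\mathcal E$, the linear map $t\mu$ has Lipschitz constant $O(n^{1/6})$ and values of the same order. Given $X$, the chi-square divergence of the law of $Y$ from $N(t\bar\mu,I_n\otimes R)$ is
$$E\big[\exp\{t^2(\mu(U)-\bar\mu)^T(I_n\otimes R^{-1})(\mu(U')-\bar\mu)\}\mid X\big]-1.$$
Condition on $U'$ and apply (A.10). The divergence is at most $\exp(cn^{-1/3})-1$, which proves (b).

Finally,
$$\mathcal I_n=\theta^{-2}\sum_{l,l'}(R^{-1})_{ll'}\,g_l^T(I-A)(EN)(I-A)g_{l'},$$
and $|g_l|_\theta=O(n^{1/100})$. Part (c) follows from (A.8), (A.15) and the Cauchy–Schwarz inequality. ∎

We now choose $\Phi$ and $D$.

*Case $\kappa<m_*$.* The first-order condition in (2.2) says that $W_*(R+\kappa vI)-vI$ is orthogonal to $\mathcal M$. Take
$$\Phi=W_*R/v,\qquad D=-\kappa W_*.$$
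By (2.4), $\tau=\tau_*$ and $\mathrm{tr}(\Phi R^{-1}\Phi^T)=(1-\tau_*)/v$. Thus $\limsup\mathcal I_n\le1/v$.

*Case $\kappa\ge m_*$.* Let $I_{\mathcal M}$ be the projection of $I$ onto $\mathcal M$, so that $\|I_{\mathcal M}\|_F^2=m_*$. For $0<\epsilon<1$, take
$$\Phi=\epsilon I_{\mathcal M},\qquad D=-(1-\epsilon)I_{\mathcal M}.\tag{A.16}$$
Then $1-\tau\ge\epsilon$, so $\limsup\mathcal I_n\le c\epsilon$ with $c$ independent of $\epsilon$.

Given an estimator $\hat\psi$, let $\hat t$ be $\sqrt n(\hat\psi-\beta_1^*)$ truncated to $[-b,b]$. Under $\pi_t$ with $|t|\le b$,
$$(\hat t-t)^2\le\min\{n(\hat\psi-\beta_1)^2,\ 4b^2\}.$$
Give $t$ the density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$. The van Trees inequality [26] bounds the Bayes risk of $\hat t$ under $\mathbb Q_t$ below by $(\mathcal I_n+\pi^2/b^2)^{-1}$. The loss is bounded, so Lemma 3(b) transfers this bound to the priors $\pi_t$, up to $o(1)$. Let $n\to\infty$, then $b\to\infty$, and in the second case $\epsilon\to0$. This proves assertion 1. ∎

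### Proof of Theorem 3

The Kullback–Leibler divergence between $\mathbb Q_{2b}$ and $\mathbb Q_0$ is $2b^2\mathcal I_n$. For fixed $b$, (A.16) makes its limit superior arbitrarily small. By Pinsker's inequality and Lemma 3(b), the same holds for the total variation distance between the data laws under $\pi_{2b}$ and $\pi_0$. The values of $\sqrt n\,\beta_1$ under these priors differ by $2b$. The two error probabilities therefore sum to at least one minus that distance, which proves the first claim.

If $\kappa>m_*$, we may take $\epsilon=0$ in (A.16). Then $\Phi=0$, and $\mathcal I_n=O(n^{-c'})$ for some $c'>0$. The same argument applies with $b=n^c$ for any $0<c<\min(c'/2,1/100)$. ∎

### Proof of Theorem 4

We have $\hat A=\{j:|\hat\beta_j|>t_n\}$. By Theorem 1, $\max_j|\hat\beta_j-\beta_j|<t_n$ with probability tending to one. The rounding argument in the proof of Theorem 2 gives the same bound for the feasible estimator. On this event $\hat A=A_0$, and the refit equals the fit on $A_0$.

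The true submodel satisfies (2.1) and the same bounds on eigenvalues, norms and ranks. Neither Theorem 1 nor (A.7) needs a lower bound on the dimension, and $\hat C,\hat R$ come from the full model. The attainment argument therefore applies with $\kappa_0$ in place of $\kappa$. This proves assertion 1.

For assertion 2, take $a$ proportional to $e_1$ and $\beta^*=(0,1,\dots,1)^T$ in the original coordinates. Use the two priors from the case $\kappa>m_*$ of Theorem 3. Under $\pi_0$ the support is $\{2,\dots,p\}$. Under $\pi_{2b}$, Lemma 3(a) shows that $|\beta_1|$ has order $n^{-1/2+c}$ and that all other coefficients exceed $1/2$. After decreasing $c$, both priors satisfy the signal condition. Their active sets differ, while the total variation distance between their data laws tends to zero. Every selector therefore errs with probability at least $1/2-o(1)$ under one of them. ∎
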